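# Identifying Temporal Causal Relations of Unknown Lag Order from Subsampled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong et al. (2015) showed that non-Gaussian noise can make a vector autoregression identifiable when only every $k$th observation is kept. Their theorem, and its structural extension by Tank et al. (2019), require that $k$ be known and that the true model and all its rivals have a single lag. We allow any number of lags, and rivals of arbitrarily high order. For causal graphs in which each series influences its own next value, we give a necessary and sufficient condition for generic identifiability: every series must have one further outgoing edge. Under this condition the data determine the lag order, the smallest compatible subsampling factor, and all lagged and instantaneous effects, up to relabelling of the noise and, for even $k$, one sign per connected component. If the condition fails, the true model is still the unique one of least degree, up to the same symmetries. The noise terms may be identically distributed or heavy-tailed, and the observations may carry arbitrary Gaussian errors. We also give explicit conditions under which a given model is identifiable.

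## 1. Introduction

In linear Granger causal analysis (Granger, 1980), causal relations are read from the coefficients of a vector autoregression (VAR). This reading is justified when the data are recorded as often as the system is updated. If one observation in $k$ is recorded, the fitted coefficients describe a different system, and second-order statistics may not suffice to return to the original one (Palm & Nijman, 1984).

Gong et al. (2015, Theorem 2) used non-Gaussianity to address this problem for the model $x_t=Ax_{t-1}+e_t$. They compare two first-order models with the same $k$, assume that the noise distributions differ even after rescaling, and conclude that the two transition matrices agree up to signs. Tank et al. (2019) added instantaneous effects and mixed sampling frequencies. They too assume one lag, known sampling rates and distinct noise distributions. These two papers are the closest to ours.

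A single lag is a strong assumption about a time scale that is never observed, since it says that all delayed effects take equally long. Stacking lags into a larger first-order model does not remove it, because the stacked state is only partly observed. Moreover, if the order is unknown, a rival may use as many coefficients as it needs to imitate the data. We will see that such imitation can succeed even when the truth has one lag and non-Gaussian noise.

This paper determines when it succeeds. Among graphs with self influences, the only generic obstruction is a series that affects nothing except its own next value. The proof has two parts. First, the data determine the impulse responses, cut into $k$ interleaved pieces each. Second, these pieces can be assembled into a finite-order VAR in essentially one way. The second part is the main contribution.

The first part uses the method of Kagan et al. (1973), which also underlies Eriksson & Koivunen (2004) and the treatment of aggregated first-order models by Gong et al. (2017). It is in the spirit of the uniqueness theorems for non-Gaussian moving averages (Lii & Rosenblatt, 1982; Gouriéroux et al., 2020). Higher-order models have mainly been studied through second moments. Anderson et al. (2016) prove generic identifiability when some series are observed at the causal frequency, and Reiter (2026) identifies individual effects with instruments. Mlikota (2026) describes the identified set of a subsampled scalar Gaussian autoregression of given order, and asks whether non-Gaussian noise removes the sign ambiguity for even $k$. Graphical approaches (Danks & Plis, 2014; Liu et al., 2023) avoid linearity, and aim at the graph rather than the coefficients.

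Section 2 sets up the model. Section 3 states the identifiability results. Section 4 compares them with the first-order theory and shows which restrictions are necessary. Section 5 concludes. The longer proofs are in the Supplementary Material.

## 2. Granger Causality with Several Lags and Instantaneous Effects

At the causal frequency, $x_t\in\mathbb R^n$ follows the structural VAR (Hyvärinen et al., 2010)

$$x_t=\sum_{l=0}^{p}A_lx_{t-l}+e_t. \tag{1}$$

The vectors $e_t$ are i.i.d. and have independent components $e_{1t},\dots,e_{nt}$. The matrix $A_0$ of instantaneous effects has zero diagonal and may contain cycles. Put

$$\Phi(z)=I-\sum_{l=0}^pA_lz^l,\qquad \Psi(z)=\Phi(z)^{-1}=\sum_{s\ge0}\Psi_sz^s .$$

We write $\psi_j$ and $I_j$ for the $j$th columns of $\Psi$ and $I$. A matrix polynomial is *stable* if its determinant has no zero in $|z|\le1$. Its *degree* will mean the degree of its determinant.

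A *lag graph* $G$ is a finite set of edges $j\to i$, each carrying a lag $l$. The entry $(A_l)_{ij}$ is free if the corresponding edge is in $G$, and zero otherwise. The free entries form a vector $\theta\in\mathbb R^G$. We call $a_j=(A_1)_{jj}$ the *self influence* of series $j$. Series $j$ is a *first-order sink* if its only outgoing edge is $j\to j$ at lag one. *Components* of $G$ are weakly connected components.

Replacing $\Phi$ by $M\Phi$, where $M$ is an invertible scaled permutation matrix, only reorders and rescales the noise terms. Throughout, $M$ denotes such a matrix. If $A_0$ is acyclic and $M\Phi(0)$ has unit diagonal, then $M=I$, as in Shimizu et al. (2006).

## 3. Identifiability When the Lag Order Is Unknown

We observe

$$\tilde x_t=x_{kt}+g_t,\qquad t\in\mathbb Z, \tag{2}$$

where $g$ is a Gaussian process independent of $e$, with unknown mean and covariance. It may represent measurement error or hidden Gaussian causes. Plain subsampling is the case $g=0$. We assume the following throughout.

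**A1.** $\Phi$ is stable, $\mathbb E\log(1+\|e_t\|)<\infty$, and $x_t$ is the stationary solution $\sum_{s\ge0}\Psi_se_{t-s}$. This series converges absolutely almost surely.

**A2.** No $e_{jt}$ is Gaussian. Constants count as Gaussian.

A *representation* of $\tilde x$ is a triple $(\Phi',e',k')$ that satisfies A1 and reproduces the law of $\tilde x$ through (2), for some Gaussian process $g'$ independent of $e'$. Here $\Phi'$ is any real stable $n\times n$ matrix polynomial, with no restriction on its order or graph. The noise $e'$ is i.i.d. with independent components, and need not satisfy A2.

### 3.1. Effect of Subsampling on the Impulse Responses

For $0\le r<k$, define the $r$th *phase* of noise term $j$ by

$$h_{j,r}(w)=\sum_{m\ge0}\Psi_{r+km}I_j\,w^m .$$

These are the polyphase components of signal processing (Vaidyanathan, 1993). They are rational, and

$$\psi_j(z)=\sum_{r=0}^{k-1}z^rh_{j,r}(z^k),\qquad z^rh_{j,r}(z^k)=\frac1k\sum_{\omega^k=1}\omega^{-r}\psi_j(\omega z). \tag{3}$$

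The process $x_{kt}$ is obtained by passing the $nk$ independent sequences $(e_{j,kt-r})_t$ through the filters $h_{j,r}$ and adding the outputs.

Call two nonzero filters *similar* if $h'=cw^mh$ for some real $c\ne0$ and integer $m$. Let $K_j$ be the logarithm of the characteristic function of $e_{jt}$ near zero. We write $F\equiv F'$ if $F-F'$ is a polynomial near zero.

**Proposition 1.** *Given two representations of $\tilde x$, every nonzero phase of a non-Gaussian noise term in one is similar to a phase of a non-Gaussian noise term in the other. If $h'_{i,r'}=cw^mh_{j,r}$ and no other phase of either representation is similar to these two, then $K_j(u)\equiv K'_i(cu)$.*

*Proof.* We use two classical theorems (see Kagan et al., 1973). By Marcinkiewicz's theorem, a variable whose log characteristic function is a polynomial near zero is Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian. We also use the differencing argument from the same book, in the following form.

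**Lemma 1.** *Let $v_1,\dots,v_m$ be nonzero, pairwise non-proportional real vectors, and let $F_1,\dots,F_m$ be continuous near zero. If $\sum_aF_a(v_a^\top\xi)$ is a polynomial near $\xi=0$, then every $F_a\equiv0$.*

To see this, fix $a$. For each $b\neq a$ choose $\eta_b$ with $v_b^\top\eta_b=0$ and $v_a^\top\eta_b=1$. Differences with steps $\delta\eta_b$ remove the terms with $b\ne a$, and further differences remove the polynomial. Thus a difference of $F_a$ of fixed order vanishes near zero for all small steps $\delta$. A continuous function with this property is a polynomial near zero.

Now choose a real polynomial $d(w)$ that clears the denominators of all phases in both representations, and let $\ell$ bound the degrees of the products $dh$. Let $y$ be $\tilde x$ filtered by $d$. In either representation, $Y=(y_{-\ell},\dots,y_\ell)$ is a Gaussian vector plus a finite linear combination of independent noise variables. The vector multiplying $e_{j,kt-r}$ lists the coefficients of $w^{-\ell},\dots,w^\ell$ in $w^td(w)h_{j,r}(w)$.

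Fix a nonzero phase. Choose $t$ so that the lowest power in this product is $w^0$, and call the resulting vector $v$. Any nonzero coefficient vector proportional to $v$ is nonzero at position $0$. It therefore comes from a product supported in $[-\ell,\ell]$, from which nothing has been cut off. So these vectors come exactly from the phases similar to the fixed one, with one vector for each.

Equate the two log characteristic functions of $Y$, group proportional vectors, and apply Lemma 1. This gives

$$\sum K_j(c\,u)\equiv\sum K'_i(c'u),$$

where the sums run over the similar phases in the two representations, and $c,c'\ne0$ are their factors of proportionality. The second assertion follows. If the right side involves only Gaussian terms, or none, then every term on the left is Gaussian by the two classical theorems. This proves the first assertion. □

Call $\Phi$ *separated* if all $h_{j,r}(0)$ are nonzero and no two of the $nk$ phases are constant multiples of each other.

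A *rearrangement* $R$ gives each pair $(j,r)$ a column $\pi(j,r)\in\{1,\dots,n\}$, a real weight $c_{j,r}\ne0$ and an integer date $\tau_{j,r}\ge0$. Each column must receive exactly $k$ pairs, with dates that are distinct modulo $k$. The matrix $\Psi^R$ has columns

$$\psi^R_i(z)=\sum_{\pi(j,r)=i}c_{j,r}\,z^{\tau_{j,r}}\,h_{j,r}(z^k). \tag{4}$$

Noise terms $j$ and $j'$ have the same *type* if $K_j(u)\equiv K_{j'}(\gamma u)$ for some real $\gamma\ne0$.

**Theorem 1.** *There are numbers $\rho_1,\dots,\rho_n>0$, depending only on the noise distributions, with the following property. If $\Phi$ is separated, then every representation with $k'\le k$ has $k'=k$. After its noise terms are rescaled, it satisfies $\Psi'=\Psi^R$ for a rearrangement with $c_{j,r}=\pm\rho_j$. Phases placed in the same column belong to noise terms of the same type.*

The proof is in Section 1 of the Supplementary Material. Theorem 1 leaves infinitely many candidates, because phases can be delayed, reordered and exchanged between noise terms. We must decide which candidates are autoregressions.

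**Spurious lags that fit exactly: an example.** Let $k=2$ and

$$x_{1t}=0.5x_{1,t-1}+e_{1t},\qquad x_{2t}=0.5x_{2,t-1}+x_{1,t-1}+e_{2t}.$$

Replace the second equation by

$$x_{2t}=0.25x_{2,t-2}+x_{1,t-1}+0.5x_{1,t-2}+e'_{2t},$$

where the $e'_{2t}$ are i.i.d. with the law of $e_{2t}+0.5e_{2,t-1}$. The response to the first noise term is unchanged. At even times, the contribution of the second has the same law as before. So for any noise distributions, the data cannot exclude a direct effect of $x_1$ on $x_2$ at lag two. Here $x_2$ is a first-order sink.

### 3.2. A Necessary and Sufficient Condition on the Graph

Call $\varepsilon\in\{1,-1\}^n$ *admissible* if it is constant on each component of $G$ and $\varepsilon_j^k=1$ for all $j$. For odd $k$ this forces $\varepsilon=(1,\dots,1)$. Let $\Phi^\varepsilon$ be obtained by replacing each $A_l$ by $A_lD^l$, where $D=\operatorname{diag}(\varepsilon)$. Its inverse has columns $\psi_j(\varepsilon_jz)$. A representation is *equivalent to the true one* if

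$$k'=k\quad\text{and}\quad\Phi'=M\Phi^\varepsilon\ \text{ for some $M$ and some admissible }\varepsilon. \tag{5}$$

Call noise term $j$ *skewed* if $K_j(u)\not\equiv K_j(-u)$. We make one assumption on the graph. It corresponds to the nonzero diagonal in part (iii) of the theorem of Gong et al.

**A3.** $G$ contains the edge $j\to j$ at lag one for every $j$, and at least one other edge.

**Theorem 2.** *Let $G$ satisfy A3, and fix noise distributions satisfying A1 and A2. For Lebesgue-almost every stable $\theta\in\mathbb R^G$, the following hold for every $k\ge2$.*

*(i) If $G$ has no first-order sink, then every representation with $k'\le k$, of any order and with any graph, is equivalent to the true one.*

*(ii) If $G$ has a first-order sink, then some representation with $k'=k$ and non-Gaussian noise is not equivalent to the true one.*

*(iii) In both cases, every representation with $\deg\det\Phi'\le\deg\det\Phi$ is equivalent to the true one. Here $k'$ is unrestricted.*

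*(iv) In (i), $\varepsilon=1$ on every component that contains a skewed noise term. If $k$ is even and all noise terms of a component are symmetric about zero, then both signs occur on that component.*

The proof is in Section 2 of the Supplementary Material.

For example, suppose that $G$ is connected and has no first-order sink, that $A_0$ is acyclic, and that either $k$ is odd or one noise term is skewed. Then, for almost every $\theta$, the true $k$ is the smallest factor at which any finite-order model fits. At that factor, exactly one choice of coefficients in (1) fits. In particular, the order and the lag of every edge are determined.

For $n=1$ and generic coefficients of order $p\ge2$, part (iv) addresses Mlikota's question. Skewed noise removes the sign ambiguity, and symmetric non-Gaussian noise does not.

### 3.3. Explicit Conditions for Identifiability

We now give conditions on a particular $\Phi$. None of them involves the noise distributions.

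**B1.** The roots of $\det\Phi$ are simple, and no ratio of two distinct roots is a root of unity.

Under B1, with $\lambda$ running over the reciprocals of the roots,

$$\Psi(z)=\text{polynomial}+\sum_\lambda\frac{v_\lambda u_\lambda^\top}{1-\lambda z}, \tag{6}$$

where $v_\lambda,u_\lambda\neq0$ and $u_\lambda^\top\Phi(1/\lambda)=0$.

**B2.** Each $\psi_j$ either has at least two finite poles or has the form $v/(1-\lambda z)$ with $\lambda\neq0$. At least one column is of the first kind.

**B3.** For $i\ne j$, there are no $c\neq0$ and integers $m\ge1$ and $s$ such that $u_{\lambda i}^m=c\lambda^su_{\lambda j}^m$ for all $\lambda$.

**B4.** $\Phi$ is separated and $A_p$ is invertible. In the expansion $\Psi(z)=\sum_{s\ge p}\bar\Psi_sz^{-s}$ at infinity, any $n$ columns of $[\bar\Psi_p\ \cdots\ \bar\Psi_{p+k-1}]$ are linearly independent.

**Theorem 3.**

*(i) Under B1–B3, every representation with $\deg\det\Phi'\le\deg\det\Phi$ has $k'=k$. After its noise terms are reordered and rescaled, $\psi'_j(z)=\psi_j(\varepsilon_jz)$ for all $j$. Here $\varepsilon_j=\pm1$, $\varepsilon_j^k=1$, and $\varepsilon_i=\varepsilon_j$ whenever $\psi_i$ and $\psi_j$ share a finite pole.*

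*(ii) Under B4, every representation with $k'\le k$ satisfies $\deg\det\Phi'\le\deg\det\Phi$. Hence B1–B4 give the conclusion of (i) against rivals of every order with $k'\le k$.*

*(iii) Under A3, for almost every $\theta$, B1–B3 hold and $\psi_i,\psi_j$ share a finite pole for every edge $j\to i$. B4 holds for almost every $\theta$ if $np\ge2$ and $G$ contains all edges of lags $1,\dots,p$.*

The proof is in Section 3 of the Supplementary Material.

## 4. Scope of the Results

### 4.1. Relation to the First-Order Theorems

For $p=1$ and invertible $A_1$, every first-order rival has degree at most $n=\deg\det\Phi$. Theorem 3(i) then gives the conclusion $A_1'=A_1D$ of Gong et al. for models without instantaneous effects. It does so without a known $k$, distinct noise distributions, finite variances or conditions on characteristic functions. It also does not need $\|A_1\|<1$, which their proof uses and which Tank et al. assume.

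The earlier theorems are stated without genericity conditions, so they are not formally special cases of Theorems 2 and 3. Their argument is, however, contained in Theorem 1. Suppose that $\Phi$ is separated, that the types are distinct, and that $\|\Psi_sI_j\|$ decreases strictly in $s$ in both representations. Each column of $\Psi'$ then uses the phases of one noise term, and monotonicity forces $\tau_{j,r}=r$. After relabelling, $\Psi'_s=\Psi_sD_s$ for diagonal sign matrices $D_s$, at any lag order.

A condition such as separation is needed before asymmetry can fix the signs, also for $p=1$. Let $\xi_1,\dots,\xi_4$ be i.i.d., bounded and centred, with nonzero third moment. Take scalar first-order models with coefficients $a$ and $-a$, and with noise distributed as $\xi_1-a\xi_2$ and $\xi_1+a\xi_2$ respectively. Both noise laws are asymmetric. For $k=2$, both models have coefficient $a^2$ and innovation law $\xi_1+a\xi_2-a\xi_3-a^2\xi_4$.

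Skewness is only slightly stronger than asymmetry. Suppose a law has no centre of symmetry and has an analytic characteristic function $\varphi$. It is then skewed unless $\varphi(u)=\varphi(-u)e^{P(u)}$ for a polynomial $P$ of degree at least three. Gong et al. also exclude exponential factors of this kind.

### 4.2. Necessity of the Restrictions

None of the following three restrictions can be dropped from Theorem 2(i).

*The bound $k'\le k$.* For every $m\geq1$, the triple $(\Phi(z^m),e,mk)$ is a representation.

*Finite order.* Consider the open set of models with $\Psi_1\ne0$ and $\sum_{s\ge1}\|\Psi_0^{-1}\Psi_s\|<1$. Replacing every $h_{j,1}$ by $wh_{j,1}$ preserves the law of $\tilde x$. The resulting $\Psi'$ is invertible on the closed unit disc, so it defines a stable autoregression of possibly infinite order. It is not equivalent to the true one, since $\Psi'_1=0$.

*Non-Gaussianity.* Let $p=1$ and $A_0=0$, and let the noise be nondegenerate Gaussian. If $S$ is the covariance of $\sum_{l<k}A_1^le_{t-l}$, then $S^{-1/2}(I-A_1^kz^k)$ with standard normal noise is a representation with the same $k$.

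## 5. Conclusion

Recovering a non-Gaussian VAR from subsampled data does not generally require a bound on its lag order. For graphs with self influences, generic identifiability among all finite-order models with $k'\le k$ holds exactly when there is no first-order sink. When there is one, the model of least degree is still correct.

These results concern the law of the data, and we give no estimator or finite-sample bound. The null set in Theorem 2(i) may depend on the noise through the numbers $\rho_j$. This dependence disappears when the types are distinct and, by Theorem 3, when all lagged edges are allowed. We leave open whether it can always be removed, and what happens for graphs without self influences.

## References

Anderson, B. D. O., Deistler, M., Felsenstein, E., Funovits, B., Koelbl, L., and Zamani, M. Multivariate AR systems and mixed frequency data: G-identifiability and estimation. *Econometric Theory*, 32(4):793–826, 2016.

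Danks, D. and Plis, S. Learning causal structure from undersampled time series. In *JMLR: Workshop and Conference Proceedings*, 2014.

Eriksson, J. and Koivunen, V. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7):601–604, 2004.

Gong, M., Zhang, K., Schölkopf, B., Tao, D., and Geiger, P. Discovering temporal causal relations from subsampled data. In *ICML*, 2015.

Gong, M., Zhang, K., Schölkopf, B., Glymour, C., and Tao, D. Causal discovery from temporally aggregated time series. In *UAI*, 2017.

Gouriéroux, C., Monfort, A., and Renne, J.-P. Identification and estimation in non-fundamental structural VARMA models. *Review of Economic Studies*, 87(4):1915–1953, 2020.

Granger, C. Testing for causality: A personal viewpoint. *Journal of Economic Dynamics and Control*, 2, 1980.

Hyvärinen, A., Zhang, K., Shimizu, S., and Hoyer, P. O. Estimation of a structural vector autoregression model using non-Gaussianity. *JMLR*, 11:1709–1731, 2010.

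Kagan, A. M., Linnik, Y. V., and Rao, C. R. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

König, D. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Mathematische Annalen*, 77:453–465, 1916.

Lii, K. S. and Rosenblatt, M. Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes. *Annals of Statistics*, 10:1195–1208, 1982.

Liu, M., Sun, X., Hu, L., and Wang, Y. Causal discovery from subsampled time series with proxy variables. In *NeurIPS*, 2023.

Mlikota, M. Parameter identification and inference in discretely sampled or temporally aggregated autoregressions. arXiv:2608.13224, 2026.

Palm, F. C. and Nijman, T. E. Missing observations in the dynamic regression model. *Econometrica*, 52:1415–1435, 1984.

Reiter, N.-D. $P$-stationary structural equation modeling: Causal effect identification under temporally incomplete observations. arXiv:2611.02252, 2026.

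Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7:2003–2030, 2006.

Tank, A., Fox, E. B., and Shojaie, A. Identifiability and estimation of structural vector autoregressive models for subsampled and mixed-frequency time series. *Biometrika*, 106(2):433–452, 2019.

Vaidyanathan, P. P. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

---

# Supplementary Material

## 1. Proof of Theorem 1 in Section 3.1

*Proof.* We first define the $\rho_j$. The relation $K_j(u)\equiv K_j(\gamma u)$, with $\gamma\neq0$, forces $|\gamma|=1$. Otherwise we may take $|\gamma|<1$ and write $K_j(u)-K_j(\gamma u)=P(u)$ near zero, where $P$ is a polynomial with $P(0)=0$. Then $K_j(u)=\sum_{m\ge0}P(\gamma^mu)$ is a polynomial, which contradicts A2 by Marcinkiewicz's theorem.

Choose a representative $j_0$ of each type. For $j$ of that type, write $K_j(u)\equiv K_{j_0}(\gamma_ju)$ and set $\rho_j=|\gamma_j|$. By the previous paragraph,

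$$K_j(u)\equiv K_{j'}(\gamma u)\quad\Longrightarrow\quad|\gamma|=\rho_j/\rho_{j'}. \tag{S1}$$

If the types are distinct, every $\rho_j$ equals one.

The phases of a separated $\Phi$ lie in $nk$ different similarity classes. By Proposition 1, each class contains a phase of $\Phi'$. There are only $nk'\le nk$ such phases, so $k'=k$ and the correspondence is a bijection. Write it as

$$h'_{i,r'}=c_{j,r}w^mh_{j,r},\qquad\text{so that}\qquad K_j(u)\equiv K'_i(c_{j,r}u). \tag{S2}$$

Since $h'_{i,r'}$ is a power series and $h_{j,r}(0)\ne0$, we have $m\ge0$. Setting $\pi(j,r)=i$ and $\tau_{j,r}=r'+km$ defines a rearrangement, and $\Psi'=\Psi^R$ by (3).

If $(j,r)$ and $(j',s)$ lie in the same column, (S2) gives $K_j(u)\equiv K_{j'}(c_{j,r}u/c_{j',s})$. So $j$ and $j'$ have the same type, and by (S1) the ratio $|c_{j,r}|/\rho_j$ is constant within each column. Rescaling $e'_i$ makes it one. □

## 2. Proof of Theorem 2 in Section 3.2

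We need two lemmas.

**Lemma 2.** *If $G$ satisfies A3 and has no first-order sink, then $\Phi$ is separated for almost every $\theta$.*

*Proof.* The Taylor coefficients of the phases are rational functions of $\theta$. Each requirement in the definition says that some coefficient, or some $2\times2$ minor of coefficients, is nonzero. It therefore suffices to meet each requirement at one $\theta$ with $\det\Phi(0)\ne0$, stable or not.

If only the self influences are nonzero, then

$$h_{j,r}(w)=\frac{a_j^r\,I_j}{1-a_j^kw}. \tag{S3}$$

This handles the values at zero and all pairs of phases with different $j$.

Now fix $j$ and $r\ne r'$. Series $j$ has a further outgoing edge, of lag $l$ say. We choose $\theta$ as follows, with all unmentioned coefficients equal to zero.

- If the edge goes to $i\ne j$, give it coefficient one and take $a_i=a_j=1$. Then $\psi_j$ has the entry $f(z)=z^l/(1-z)^2$.
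- If it goes to $j$, then $l\ge2$. Give it coefficient $-1/(l-1)$ and take $a_j=l/(l-1)$. Then $\psi_j$ has the entry $f(z)=(l-1)/(z^l-lz+l-1)$.

In both cases $f$ has a double pole at $1$ and no other pole on the unit circle. In the second case this is because $|z|=|lz-(l-1)|=1$ forces $z=1$. By (3), the corresponding entry of $kh_{j,r}(z^k)$ is $z^{-r}f(z)+O(1)$ near $1$. The ratio of the entries for $r'$ and $r$ is thus $z^{r-r'}+O((z-1)^2)$, which is not constant. □

**Lemma 3.** *Let $G$ satisfy A3. Fix $k\ge2$ and a rearrangement $R$. Let $\Theta_R$ be the set of stable $\theta$ for which $\Psi^R_\theta$ is the inverse of a matrix polynomial. If $\Theta_R$ is not contained in a proper algebraic subset of $\mathbb R^G$, then there are $M$ and an admissible $\varepsilon$ such that $\Psi^R_\theta=(M\Phi_\theta^\varepsilon)^{-1}$ for all stable $\theta$.*

*Proof.* The idea is to carry the polynomial property to diagonal models, where the determinant can be computed by counting matchings.

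*Step 1: specialization.* By (3) and (4), $\Psi^R$ is rational in $(\theta,z)$. Since $\Theta_R$ is nonempty, it has a rational inverse $W(\theta,z)$. Write an entry of $W$ as a quotient of polynomials, and divide with remainder in $\mathbb R(\theta)[z]$. Outside a proper algebraic set, this division commutes with substituting a value of $\theta$. The coefficients of the remainder vanish on $\Theta_R$ outside that set, so they vanish identically. Hence $W$ is a polynomial in $z$ over $\mathbb R(\theta)$, with powers up to $z^\ell$, say.

Let $\theta_0$ be any point, stable or not, at which $\Phi_{\theta_0}(0)$ is invertible and $\det\Psi^R_{\theta_0}$ is not the zero function. For all but finitely many $z$, $W$ is continuous at $(\theta_0,z)$. Choose $\ell+1$ such values of $z$. The Lagrange interpolation formula for $W(\theta,\cdot)$ through these values holds for a dense set of $\theta$, and passes to the limit $\theta\to\theta_0$. Therefore

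$$(\Psi^R_{\theta_0})^{-1}\text{ is a matrix polynomial.} \tag{S4}$$

*Step 2: the determinant for diagonal models.* Keep $a=(a_1,\dots,a_n)$ free and set all other coefficients to zero. By (S3), $\Psi^R=\operatorname{diag}(1-a_j^kz^k)^{-1}N(a,z)$, where

$$N_{ji}(a,z)=\sum_{r:\,\pi(j,r)=i}c_{j,r}\,a_j^r\,z^{\tau_{j,r}}.$$

Let $T$ be the set of tuples $(r_1,\dots,r_n)$ for which $j\mapsto\pi(j,r_j)$ is a permutation. Then

$$Q(a,z):=\det N(a,z)=\sum_{(r_j)\in T}\pm\prod_jc_{j,r_j}\,a_j^{r_j}\,z^{\tau_{j,r_j}}. \tag{S5}$$

Different tuples give different monomials in $a$, so no terms cancel.

Form a bipartite multigraph by joining $j$ to $\pi(j,r)$ with one edge for each pair $(j,r)$. It is $k$-regular, and $T$ is its set of perfect matchings. The edges of a $k$-regular bipartite multigraph can be partitioned into $k$ perfect matchings (König, 1916). Consequently,

$$\text{for all $j$ and $0\le r<k$, some term of $Q$ has degree exactly $r$ in $a_j$.} \tag{S6}$$

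In particular, $Q\ne0$.

*Step 3: factorization.* By (S4), $Q(a,\cdot)$ divides $\prod_j(1-a_j^kz^k)$ for all $a$ outside a proper algebraic set. By the remainder argument of Step 1, it does so in $\mathbb C(a)[z]$. Thus

$$Q(a,z)=b(a)\prod_jq_j(a_jz), \tag{S7}$$

where $q_j(y)$ divides $1-y^k$, $q_j(0)=1$, and $b(a)=Q(a,0)\neq0$.

The dates within a column are distinct and nonnegative. So each column of $N(a,0)$ has at most one nonzero entry, and that entry is a monomial. Hence $b$ is a monomial. By (S6) with $r=0$, no $a_j$ divides $Q$. So $b$ is constant.

It follows from (S7) that $T$ is the product of the sets of exponents occurring in $q_1,\dots,q_n$. By (S6), each of these sets is $\{0,\dots,k-1\}$. Every tuple therefore lies in $T$, which means that phases of different noise terms never share a column. After reordering the columns, $\pi(j,r)=j$.

The polynomial $q_j$ has degree $k-1$ and divides $1-y^k$. So $q_j(y)=\sum_{r<k}\varepsilon_j^ry^r$ for some $\varepsilon_j$ with $\varepsilon_j^k=1$. Comparing the terms of (S5) and (S7) that are free of $a$ gives $\tau_{j,0}=0$ for all $j$. Comparing the coefficients of the monomial $a_j^r$ then gives

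$$\tau_{j,r}=r,\qquad c_{j,r}=c_{j,0}\,\varepsilon_j^r .$$

The weights are real, so $\varepsilon_j=\pm1$. These are statements about $R$ alone. By (3), they give $\psi^R_j(z)=c_{j,0}\,\psi_j(\varepsilon_jz)$ for every $\theta$.

*Step 4: signs along edges.* Let $j\to i$ be an edge of lag $l$ with $i\ne j$. Give it coefficient one, take $a_i=1$, and set all other coefficients to zero. Up to column scaling, $\Psi^R$ is the identity outside the block indexed by $(j,i)$, and that block is

$$\begin{bmatrix}1&0\\[2pt] \dfrac{(\varepsilon_jz)^l}{1-\varepsilon_jz}&\dfrac1{1-\varepsilon_iz}\end{bmatrix}.$$

Its inverse has the entry $-(\varepsilon_jz)^l(1-\varepsilon_iz)/(1-\varepsilon_jz)$. By (S4) this is a polynomial, so $\varepsilon_i=\varepsilon_j$. Hence $\varepsilon$ is admissible. □

*Proof of Theorem 2.* (i) There are countably many pairs $(k,R)$ with weights $\pm\rho_j$. Discard every corresponding $\Theta_R$ that lies in a proper algebraic set. Discard also those $\theta$ for which $\Phi$ fails to be separated for some $k$. By Lemma 2, we have discarded a null set.

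Take any remaining $\theta$ and any representation with $k'\le k$. Theorem 1 gives $k'=k$ and, after rescaling, $\Psi'=\Psi^R_\theta$ for one of these rearrangements. Then $\theta\in\Theta_R$, so $\Theta_R$ was not discarded. Lemma 3 gives (5).

(ii) Let $j$ be a first-order sink with $a_j\ne0$. Column $j$ of $\Phi$ is $(1-a_jz)I_j$. Hence $|a_j|<1$ and $\psi_j=I_j/(1-a_jz)$. Obtain $\Phi'$ by multiplying row $j$ of $\Phi$ by $\sum_{r<k}a_j^rz^r$. Then $\Phi'$ is stable, $\psi'_j=I_j/(1-a_j^kz^k)$, and the other columns of $\Psi$ are unchanged.

Let the $e'_{jt}$ be i.i.d. with the law of $\sum_{r<k}a_j^re_{j,t-r}$, and keep the other noise terms. The new law is non-Gaussian by Cramér's theorem. The sums $\sum_{r<k}a_j^re_{j,kt-r}$ are i.i.d. over $t$, so the law of $\tilde x$ is unchanged. But the degree of $\Phi'$ exceeds that of $\Phi$ by $k-1$, which rules out (5).

(iii) This follows from parts (i) and (iii) of Theorem 3, whose proof does not use Theorem 2.

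(iv) After relabelling, $h'_{j,r}=\varepsilon_j^rh_{j,r}$. Since $\Phi$ is separated, Proposition 1 with $r=0$ and $r=1$ gives $K_j(u)\equiv K'_j(u)$ and $K_j(u)\equiv K'_j(\varepsilon_ju)$. If $\varepsilon_j=-1$, then $K_j(u)\equiv K_j(-u)$, so noise term $j$ is not skewed.

Conversely, let $k$ be even and let the noise on a component be symmetric. Multiply $x_t$ and $e_t$ by $(-1)^t$ on that component. This changes neither $x_{kt}$ nor the law of $e$, and it replaces $A_l$ by $(-1)^lA_l$ on the component. □

## 3. Proof of Theorem 3 in Section 3.3

*Proof of (i).* By (6),

$$h_{j,r}(w)=\text{polynomial}+\sum_\lambda\frac{\lambda^ru_{\lambda j}\,v_\lambda}{1-\lambda^kw}. \tag{S8}$$

The numbers $\lambda^k$ are distinct by B1. The sets $\Lambda_j=\{\lambda:u_{\lambda j}\ne0\}$ are nonempty by B2, so all phases are nonzero.

*Step 1: matching the roots.* Each $\lambda^{-k}$ is a pole of a phase of $\Phi$, and hence, by Proposition 1, of a phase of $\Phi'$. By (3), it is the $k'$th power of a root of $\det\Phi'$. The degree bound leaves room for no other roots. So the roots of $\det\Phi'$ are simple, and their reciprocals can be labelled $\lambda'$, with $\lambda'^{k'}=\lambda^k$. Formulas (6) and (S8) then hold for $\Phi'$ too.

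If $h'_{i,r'}=cw^mh_{j,r}$, comparing residues gives, with $\sigma=r-km$,

$$\lambda'^{\,r'}u'_{\lambda i}\,v'_\lambda=c\,\lambda^{\sigma}u_{\lambda j}\,v_\lambda\qquad\text{for all }\lambda. \tag{S9}$$

*Step 2: matching the noise terms.* Let $S_j$ be the set of noise terms of $\Phi'$ that have a phase similar to a phase of $j$. By Proposition 1, $S_j$ contains a non-Gaussian term.

Suppose that $i\in S_j\cap S_{j'}$ with $j\ne j'$. Eliminate $u'_{\lambda i}v'_\lambda$ from the two instances of (S9), and raise the resulting scalar identity to the power $k'$. Since $\lambda'^{k'}=\lambda^k$, this gives a relation excluded by B3.

So the $n$ sets $S_j$ are disjoint singletons, and we may relabel so that $S_j=\{j\}$. Every $e'_j$ is non-Gaussian. By (S9), $u'_{\lambda j}\ne0$ exactly for $\lambda\in\Lambda_j$, so all phases of $\Phi'$ are nonzero. Applying Proposition 1 in both directions, the phases of $j$ fill the same similarity classes in the two representations.

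*Step 3: the subsampling factor.* Choose $j$ with two elements $\lambda\neq\mu$ in $\Lambda_j$. Neither $\lambda/\mu$ nor $\lambda'/\mu'$ is a root of unity. By (S8), the phases of $j$ are therefore pairwise non-similar within each representation. Counting the classes gives $k'=k$. Write $\lambda'=\zeta_\lambda\lambda$, where $\zeta_\lambda^k=1$.

*Step 4: columns with at least two poles.* Let $|\Lambda_j|\ge2$. For each $r'$, (S9) holds with $i=j$ and some $c_{r'}$ and $\sigma_{r'}$. Comparing with the case $r'=0$ gives

$$\zeta_\lambda^{r'}\lambda^{\,r'-\sigma_{r'}+\sigma_0}=c_{r'}/c_0\qquad(\lambda\in\Lambda_j).$$

Take the ratio of this identity at two elements of $\Lambda_j$. By B1, $\sigma_{r'}=\sigma_0+r'$. The case $r'=1$ then shows that $\zeta_\lambda$ has one real value $\varepsilon_j$ on $\Lambda_j$; for $k=1$ this is trivial. Also $c_{r'}=c_0\varepsilon_j^{r'}$.

Summing the phases in (3) shows that $\psi'_j(z)$ is a constant multiple of $z^{-\sigma_0}\psi_j(\varepsilon_jz)$. Both $\psi'_j(0)$ and $\psi_j(0)$ are finite and nonzero, so $\sigma_0=0$.

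*Step 5: the remaining columns.* Let $\psi_j=v/(1-\lambda z)$. All phases of $\psi'_j$ are similar to $v/(1-\lambda^kw)$, and the only finite pole of $\psi'_j$ is $1/\lambda'$. So $\psi'_j=q_j(z)v/(1-\lambda'z)$ for a polynomial $q_j$. Both columns are real, so $\lambda$ and $\lambda'$ are real. Put $\varepsilon_j=\zeta_\lambda=\pm1$.

We now have $\Psi'=\tilde\Psi\operatorname{diag}(q_1,\dots,q_n)$ with polynomials $q_j$, where $\tilde\Psi$ has columns $\psi_j(\varepsilon_jz)$. Moreover, $\varepsilon_j=\zeta_\lambda$ for all $\lambda\in\Lambda_j$, which proves the claim about shared poles.

The finite poles of $\tilde\Psi$ are the points $1/\lambda'$. They are simple, with residues of rank one. So $\det\tilde\Psi\cdot\prod_\lambda(1-\lambda'z)$ is a polynomial. Its product with $\prod_jq_j$ is $\det\Psi'\cdot\prod_\lambda(1-\lambda'z)$, which is a nonzero constant. Hence every $q_j$ is constant. □

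*Proof of (ii).* By Theorem 1, we may assume $\Psi'=\Psi^R$. Let $s(r)$ be the element of $\{p,\dots,p+k-1\}$ congruent to $-r$ modulo $k$. By (3), the summand $(j,r)$ of (4) has the leading term

$$c_{j,r}\bar\Psi_{s(r)}I_j\,z^{d_{j,r}}\ \text{ at infinity},\qquad d_{j,r}=\tau_{j,r}-r-s(r).$$

Within a column, the $k$ integers $d_{j,r}$ are distinct modulo $k$. Their maximum is therefore attained once, and it exceeds their mean by at least $(k-1)/2$. By B4, the leading vectors of the $n$ columns are linearly independent. So the leading exponent of $\det\Psi'$ is the sum of these maxima, and

$$-\deg\det\Phi'\ \ge\ \frac1k\sum_{j,r}d_{j,r}+\frac{n(k-1)}2 .$$

The dates in a column are distinct and nonnegative, so $\sum_{j,r}\tau_{j,r}\ge\sum_{j,r}r$. Also $\sum_{j,r}s(r)=nkp+nk(k-1)/2$. The right side above is therefore at least $-np$. Finally, $\deg\det\Phi=np$ because $A_p$ is invertible. □

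*Proof of (iii).* *Condition B1.* View $f=\det\Phi$ as an element of $\mathbb C[\theta,z]$. It has degree one in each $a_j$, its coefficient of $a_1\cdots a_n$ is $(-z)^n$, and it equals one at $\theta=0$. A factor free of all $a_j$ divides $z^n$, and is thus constant. So each irreducible factor involves some $a_j$, and no other factor involves that $a_j$. In particular, $f$ is squarefree.

Let $\zeta\ne1$ be a root of unity. Suppose that $f(\theta,z)$ and $f(\theta,\zeta z)$ share an irreducible factor $f_1$, involving $a_j$ say. By the uniqueness just shown, $f_1(\theta,\zeta z)$ is a constant multiple of $f_1(\theta,z)$. Set all coefficients except $a_j$ to zero. Then $f$ becomes $1-a_jz$. The cofactor $f/f_1$ is free of $a_j$, so it becomes a nonzero constant. Thus $1-\zeta a_jz$ is a constant multiple of $1-a_jz$, a contradiction.

The discriminant of $f$ in $z$, and its resultants with the countably many $f(\theta,\zeta z)$, are therefore nonzero polynomials in $\theta$. This gives B1 almost everywhere.

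*Conditions B2, B3 and shared poles.* Consider a statement of the following form: $\det\Phi_\theta$ has simple nonzero roots which, with their left null vectors, make certain given polynomials nonzero. The set of $\theta\in\mathbb C^G$ satisfying it is constructible, by Chevalley's theorem that projections of constructible sets are constructible. It is also open, because simple roots and their null vectors can be followed continuously. If it is nonempty, it therefore contains the complement of a proper algebraic set. So one example suffices for each such statement.

- For B3, fix $i\ne j$, $m$ and $s$. The excluded relation would imply $(u_{\lambda i}u_{\mu j})^m\mu^s=(u_{\lambda j}u_{\mu i})^m\lambda^s$ for all $\lambda,\mu$. This fails for a diagonal first-order model with distinct nonzero self influences, at $\lambda=a_i$ and $\mu=a_j$.
- For an edge $j\to i$ with $i\ne j$, add only that edge to this diagonal model. Then $\psi_j$ has poles at the simple roots $1/a_j$ and $1/a_i$, and shares the latter with $\psi_i$.
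- For an edge $j\to j$ of lag $l\ge2$, give it coefficient one and set all others to zero. Then $\det\Phi=1-z^l$, and each of its roots is a pole of $\psi_j$.

A first-order sink has $\psi_j=I_j/(1-a_jz)$, and by A3 some series is not such a sink. There are countably many statements in all, so B2, B3 and the claim about shared poles hold almost everywhere.

*Condition B4.* The graph has no first-order sink, so Lemma 2 gives separation. The required minors are rational in $\theta$, and again one example suffices. Take $\Phi(z)=(1-tz)^{p-1}(I-zA)$ with $A$ invertible. As $t\to\infty$,

$$-(-t)^{p-1}\bar\Psi_{p+s-1}\longrightarrow A^{-s}\qquad(1\le s\le k).$$

Put $A^{-1}=U^{-1}\operatorname{diag}(\mu_1,\dots,\mu_n)U$. The $i$th entry of $UA^{-s}I_j$ is $\mu_i^sU_{ij}$. For any $n$ distinct pairs $(j,s)$, the determinant of these vectors is a signed sum of $n!$ distinct monomials in $(\mu,U)$, so it is a nonzero polynomial. Generic $(\mu,U)$ and a large $t$ give the example. □
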